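\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xk}{\widetilde{\mathbf{X}}}
\newcommand{\xk}{\widetilde{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\nulls}{\mathcal{H}_0}
\newcommand{\kl}{\widehat{\mathrm{KL}}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\wfdr}{\mathrm{FDR}^{*}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\Tt}{\widetilde{\Theta}}

\title{Even swaps suffice: the limits of robust inference with knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
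The knockoff+ filter controls the false discovery rate (FDR), for every response and every importance statistic, when each feature is exchangeable with its knockoff. Barber, Cand\`es and Samworth bounded the FDR of inexact knockoffs through observed Kullback--Leibler divergences, which measure how easily the swap of one feature with its knockoff can be detected. We ask how far this bound is from necessary, assuming that the features have a positive density. We show that knockoff+ controls the FDR in finite samples whenever the joint law is invariant under swaps of an \emph{even} number of features, although all the divergences may then be infinite. For nontrivial knockoffs drawn row by row, at a level $q\le 1/4$ and with more than $\lceil 1/q\rceil$ features, this condition is also necessary for control over all sample sizes, responses and statistics. If moreover $1/q$ is an integer and swapping produces $2^r$ distinct laws, then the worst-case FDR lies asymptotically between $\min\{1,rq\}$ and $(r+1)q$. It converges to $\min\{1,rq\}$ when no odd swap preserves the law. For finite samples, we bound the worst-case FDR of any given construction from above and below using a new divergence, which measures how well a swap can be \emph{located}. The lower bounds use dense linear responses and statistics tailored to the true law.
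\end{abstract}

\section{Introduction}

A negative control is useful when it behaves like the thing it stands in for. The knockoff filter \cite{BC15,CFJL18} applies this idea to variable selection. Each feature $X_j$ receives a synthetic companion $\xk_j$, and is reported only if it explains the response $Y$ much better than its companion does. If swapping features with their knockoffs leaves the law of $(X,\xk)$ unchanged, then the knockoff+ version of the filter has FDR at most the target level $q$, whatever the response and whichever importance statistic is used. This exchangeability is normally taken as the definition of a valid knockoff, and the laws that satisfy it have been characterized \cite{BCJW21}.

In applications the knockoffs come from a fitted model or a trained generator \cite{RSC20}, and exchangeability fails. Barber, Cand\`es and Samworth \cite{BCS20} quantified the consequences. They introduced the log likelihood ratio $\kl_j$ for detecting a swap of the $j$th pair, and proved that
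\begin{equation}\label{eq:bcs}
\mathrm{FDR}\le q e^{\epsilon}+\PP\Big\{\max_{j\text{ null}}\kl_j>\epsilon\Big\}\qquad\text{for all }\epsilon\ge0 .
\end{equation}
They also gave a converse: if $\PP\{\kl_j\ge\epsilon\}\ge c$, then some procedure that is valid under the fitted model has FDR at least $q(1+c(1-e^{-\epsilon}))$ under the true one. As they point out, that procedure is not a knockoff filter. Their lower bound also never exceeds $2q$. This leaves open the question of which knockoff constructions make the knockoff filter itself fail, and by how much.

Later work has gone in other directions. Fan, Gao and Lv \cite{FGL23} and Fan et al.\ \cite{FGLX25} obtain asymptotic control under weaker conditions for particular statistics. Zhang \cite{Zhang26} constructs dependent scores on which the knockoff+ threshold fails, and derives from the argument of \cite{BCS20} a sharp integrated bound that averages a maximum of conditional sign odds. That bound is the closest relative of our Theorem~\ref{thm:upper}. These results supply sufficient conditions, together with particular examples of failure or sharpness. We do not know of an earlier necessary and sufficient condition, or of a lower bound for the filter that applies to each given construction.

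We provide both, for features with a positive density. The answer is governed by swaps of \emph{two} pairs. If these preserve the joint law, then knockoff+ has FDR at most $q$, however large the $\kl_j$'s may be. The extra freedom can matter: for one family of feature distributions, all exact knockoffs have power tending to zero, while knockoffs with this weaker symmetry have power tending to one.

No further relaxation is possible. Consider nontrivial knockoffs drawn row by row, with $q\le1/4$ and more than $\lceil1/q\rceil$ features. If even one double swap changes the law, then in large samples some response and some statistic break the guarantee. For $q=0.1$, the worst-case FDR is either at most $0.1$ at every sample size, or eventually above $0.14$. When $1/q$ is an integer, we determine this worst case asymptotically to within $q$, and exactly if no odd swap is a symmetry.

Two ideas drive the proofs. The first is that the leave-one-out argument of \cite{BCS20} does not need singly swapped data to resemble the original data. It only needs the different singly swapped data sets to resemble one another. The second is a random coding argument: an observer who can locate one swap can also undo several swaps at once, and can turn this ability into false discoveries.

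\section{Inference with arbitrary knockoffs}

We observe $n$ i.i.d.\ copies of $(X,Y)\in\R^p\times\R$, collected in $\X\in\R^{n\times p}$ and $\Y\in\R^n$. A feature is null if it is independent of $Y$ given the other features, and $\nulls$ denotes the set of nulls.

Throughout, we assume that $X$ has a strictly positive density with respect to a product of $\sigma$-finite measures, discrete or continuous. Under a product measure, a function that almost everywhere ignores each of several coordinates ignores them jointly. The law of $Y$ given $X=x$ therefore has a version that does not involve $(x_j)_{j\in\nulls}$. We always use this version, and this is our only use of positivity.

\subsection{Knockoffs and swaps}

A \emph{knockoff matrix} is any random $\Xk\in\R^{n\times p}$ that is independent of $\Y$ given $\X$. No exchangeability is assumed, and the rows may be dependent, as in \cite{HJ20}. Let $P$ be the law of $\Z=[\X,\Xk]$.

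For $z\in\R^{n\times2p}$, columns $j$ and $p+j$ form the $j$th \emph{pair}. For $A\subseteq[p]=\{1,\dots,p\}$, the matrix $z^A$ is obtained by exchanging the two columns of each pair in $A$, and $P^A$ is the law of $\Z^A$. We abbreviate $z^{\{j\}}$ and $z^{\{j,k\}}$ to $z^j$ and $z^{jk}$. A swap is \emph{even} or \emph{odd} according to $|A|$. Exact knockoffs are those with $P^A=P$ for all $A$. A pair is \emph{tied} if its two columns are equal, and $U$ denotes the number of untied pairs of $\Z$.

\subsection{The knockoff filter}

A \emph{statistic} is a measurable map $W=w(\Z,\Y)\in\R^p$ with the flip-sign property
\[
w(z^A,y)=w(z,y)^A\qquad\text{for all }z,y,A .
\]
Here, for a vector $v\in\R^p$, we write $v^A$ for $v$ with the signs in $A$ reversed. In particular, $W_j=0$ when pair $j$ is tied. Given $q\in(0,1)$, a nonzero $t\in\{|W_1|,\dots,|W_p|\}$ is \emph{feasible} if
\[
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.
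\]
Knockoff+ takes the smallest feasible threshold $T$, with $T=\infty$ if there is none, and selects $\Sh=\Sh(W)=\{j:W_j\ge T\}$. A nonempty selection has size at least
\[
K=\lceil1/q\rceil .
\]

\subsection{The worst-case FDR}

Let $\fdp=|\Sh\cap\nulls|/(|\Sh|\vee1)$. Our object of study is
\[
\wfdr(P)=\sup_{P_{Y\mid X},\,w}\E[\fdp].
\]
This is the smallest bound that holds, for the given knockoffs, over all responses and statistics. It is therefore the limit of any improvement to \eqref{eq:bcs} that depends only on $P$ and $q$. All our lower bounds remain true if the supremum is restricted to Gaussian linear models for $Y$ given $X$.

\section{FDR control results}

The theorems of this section are proved in Appendix~\ref{app:main}.

\subsection{Detecting a swap and locating a swap}

Let $f$ be a density of $P$ with respect to the swap-invariant measure $\lambda=\sum_AP^A$, and set
\[
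\kl_A=\log\frac{f(\Z)}{f(\Z^A)}\in(-\infty,\infty].
\]
We write $\kl_j$ and $\kl_{jk}$ for $A=\{j\}$ and $A=\{j,k\}$, with the convention $\kl_{jj}=0$. For the samplers considered in \cite{BCS20}, $\kl_j$ is the quantity in \eqref{eq:bcs}; see their Section 3.1.

Now fix any probability vector $\pi$ on $[p]$, for instance the uniform one. Define the \emph{observed location divergence}
\begin{equation}\label{eq:L}
\Lh_j=-\log\sum_{k}\pi_k\,e^{-\kl_{jk}}=\log\frac{f(\Z)}{\bar f(\Z^j)},\qquad\text{where }\bar f(z)=\sum_k\pi_kf(z^k).
\end{equation}
To interpret it, draw $J\sim\pi$ independently of $\Z$, and show $\Z^J$ to an observer who knows $P$. The observer's posterior probability for the correct index is $\pi_J\exp(\Lh_J)$. Thus $\kl_j$ measures the evidence that a swap has occurred, while $\Lh_j$ measures the evidence about where it occurred.

On average the second quantity is the smaller. Indeed $\E[\Lh_J]$ is the mutual information between $J$ and $\Z^J$, which is at most $\sum_j\pi_j\,\mathrm{d}_{\mathrm{KL}}(P^j\,\|\,P)=\E[\kl_J]$. There is no pointwise ordering between the two.

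\subsection{An FDR guarantee}

\begin{theorem}\label{thm:upper}
For any knockoff matrix, response and statistic, any $\pi$ and any $\epsilon\ge0$,
\[
\E\left[\frac{|\{j\in\Sh\cap\nulls:\Lh_j\le\epsilon\}|}{|\Sh|\vee1}\right]\le qe^{\epsilon}.
\]
Consequently $\wfdr(P)\le qe^\epsilon+\PP\{\max_j\Lh_j>\epsilon\}$. In particular, if $P^A=P$ for every even $A$, then $\wfdr(P)\le q$.
\end{theorem}

Here is a first illustration. Let $X\sim\mathcal N(0,\mathbf I_p)$, and let $\xk$ be a second standard Gaussian vector conditioned on
\[
\prod_{j=1}^pX_j\xk_j\,(X_j^2-\xk_j^2)>0 .
\]
This event has probability $1/2$ given $X$. Each single swap reverses the sign of the product, so one row reveals it with certainty and $\kl_j=\infty$ for all $j$. Even swaps preserve the law, however, so the FDR is at most $q$ for every response, statistic and sample size. Section~\ref{sec:fold} gives a similar example within the exact framework of \cite{BCS20}.

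\subsection{Lower bounds on FDR}

Large values of $\kl_j$ therefore imply no loss of FDR control. For double swaps the situation is different.

\begin{theorem}\label{thm:double}
Fix $j\ne k$, and let $\mathcal U$ be the event that pairs $j$ and $k$, and at least $K-1$ other pairs, are untied. For any knockoff matrix,
\[
\wfdr(P)\ge\frac{3K+1}{2K(K+1)}\;\PP\{\kl_{jk}>0,\ \mathcal U\}.
\]
\end{theorem}

At $q=0.1$, for example, the guarantee is lost as soon as this probability reaches $0.71$ for a single choice of $j,k$. Some condition on ties is unavoidable, since the filter selects nothing when $U<K$. The next result shows that the loss keeps growing as swaps become easier to locate.

\begin{theorem}\label{thm:lower}
Fix any knockoff matrix, any $\pi$ and any $\epsilon\ge0$, and put $c=\sum_j\pi_j\,\PP\{\Lh_j\ge\epsilon,\ U\ge2K\}$. Then, for every integer $1\le m\le K$,
\[
\wfdr(P)\ge\frac mK\Big(c-m2^{m-1}e^{-\epsilon}\Big).
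\]
\end{theorem}

If $b=\epsilon/\log2\ge8$, the choice $m=\min\{K,\lfloor b-2\log_2b\rfloor\}$ gives
\begin{equation}\label{eq:bits}
\wfdr(P)\ge\Big(c-\frac1{2b}\Big)\min\Big\{1,\frac{\lfloor b-2\log_2b\rfloor}{K}\Big\}.
\end{equation}
Each bit of information about the location thus costs roughly $q$. This bound is linear in $\epsilon$, while Theorem~\ref{thm:upper} is exponential. Proposition~\ref{prop:sharp} below shows that both rates occur.

For fixed $q$, Theorem~\ref{thm:lower} gives $\wfdr\to1$ along any sequence of constructions with $\PP\{U\ge2K\}\to1$ and $\Lh_J\to\infty$ in probability. The latter holds whenever the average Hellinger affinity of a double swap, $\rho=\sum_{j,k}\pi_j\pi_k\E[e^{-\kl_{jk}/2}]$, tends to zero. Indeed, by Cauchy--Schwarz,
\[
\E\big[e^{-\Lh_J/2}\big]=\int\Big(\sum_j\pi_j\sqrt{f(z^j)}\Big)\sqrt{\bar f(z)}\,d\lambda(z)\le\sqrt\rho .
\]

\subsection{Which knockoffs are valid?}

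Suppose now that the knockoffs are drawn row by row, so that the rows of $\Z$ are i.i.d.\ from a fixed law $R$ of $(X,\xk)$. Write $\wfdr_n(R)$ for the worst-case FDR with $n$ rows. Call $R$ \emph{nontrivial} if $\PP\{X_j\ne\xk_j\}>0$ for every $j$.

\begin{theorem}\label{thm:iff}
Let $q\le1/4$ and $p\ge K+1$, and let $R$ be nontrivial. Then $\wfdr_n(R)\le q$ for all $n$ if and only if $R$ is invariant under all even swaps. If it is not, then
\[
\liminf_{n\to\infty}\wfdr_n(R)\ge\frac{3K+1}{2K(K+1)}>q .
\]
\end{theorem}

The size of the failure can also be read from the symmetries of $R$. The sets $A$ with $R^A=R$ form a group $G$ under symmetric difference. The number of distinct laws among the $R^A$ is therefore a power of two,
\[
2^r=2^p/|G| .
\]

\begin{theorem}\label{thm:value}
Let $q\in(0,1)$ and $p\ge K$, and let $R$ be nontrivial. Then
\[
\min\{1,r/K\}\le\liminf_{n\to\infty}\wfdr_n(R)\le\sup_n\wfdr_n(R)\le(r+1)q .
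\]
If no odd swap preserves $R$, the last bound improves to $rq$. If in addition $1/q$ is an integer, then
\[
\lim_{n\to\infty}\wfdr_n(R)=\min\{1,rq\}.
\]
\end{theorem}

When no odd swap preserves $R$, every $\kl_j$ tends to infinity in probability, and \eqref{eq:bcs} becomes vacuous. The true worst case can nevertheless be any of $q,2q,3q,\dots,1$, as the designs in the next section show.

\section{Examples}

We apply the results first to a family where they depart sharply from \eqref{eq:bcs}, and then to Gaussian knockoffs, where they largely confirm it. Proofs are in Appendix~\ref{app:more}.

\subsection{Foldover knockoffs}\label{sec:fold}

Choose nonzero vectors $h_1,\dots,h_p$ that span $\mathbb F_2^r$, and let
\[
C=\Big\{x\in\{\pm1\}^p:\sum_{j:\,x_j=-1}h_j=0\Big\}.
\]
This is a regular $2^{p-r}$ fractional factorial design \cite{BH61}. Fix $\eta\in(0,1)$. Draw $X$ uniformly from $C$ with probability $1-\eta$, and uniformly from $\{\pm1\}^p$ otherwise. The \emph{foldover knockoff} is $\xk=\xi X$, where $\xi$ is an independent fair sign, drawn afresh for each row.

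If $X_j$ were a fair sign independent of the other features, this sampler would make pair $j$ exchangeable. It is therefore a sampler of the type studied in \cite[Definition 1]{BCS20}, with uniform estimated conditionals. We begin with $r=1$, where $C$ is the half fraction $\{x:\prod_jx_j=1\}$.

\begin{proposition}\label{prop:half}
Let $r=1$ and fix $p\ge3$.
\begin{enumerate}
\item[(a)] For foldover knockoffs, $\wfdr_n\le q$ for every $n$, although for every $j$, almost surely,
\[
\frac{\kl_j}{n}\to\frac{1-\eta}{2}\log\frac{2-\eta}{\eta}>0 .
\]
\item[(b)] For any knockoff matrix for these features, and any response, statistic, $j$ and $\epsilon\ge0$,
\[
\PP\{j\in\Sh,\ \kl_j\le\epsilon\}\le(1+e^\epsilon)\,n\eta/2 .
\]
\item[(c)] Let $Y=X_1+\dots+X_s+\mathcal N(0,1)$ with $K\le s\le p$. Foldover knockoffs with $W_j=|\X_j^\top\Y|-|\Xk_j^\top\Y|$ select all $s$ non-nulls with probability tending to one as $n\to\infty$, uniformly in $\eta$.
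\end{enumerate}
\end{proposition}

Suppose that $n\to\infty$ and $n\eta\to0$. By (b), exact knockoffs have vanishing power, and so do all approximate knockoffs whose $\kl_j$'s are bounded in probability. By (a) and (c), foldover knockoffs retain the finite-sample FDR guarantee and have full limiting power in this model.

Smaller fractions show that the gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} cannot be closed.

\begin{proposition}\label{prop:sharp}
Let $1/q$ and $b\ge0$ be integers, let $\epsilon=b\log2$, let $p\ge2K$ be a multiple of $2^b$, and let $\pi$ be uniform. There are two foldover laws under each of which $\Lh_j\le\epsilon$ almost surely and $\Lh_j\to\epsilon$ in probability, for every $j$, and for which, respectively,
\[
\wfdr_n\to\min\{1,qe^\epsilon\}\qquad\text{and}\qquad\wfdr_n\to\min\{1,q(b+1)\}.
\]
\end{proposition}

The first law attains the bound of Theorem~\ref{thm:upper} in the limit. The second matches \eqref{eq:bits} to leading order as $b\to\infty$.

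\subsection{Gaussian knockoffs}

Let $X\sim\mathcal N(0,\Theta^{-1})$, and let $\Tt\succ0$ be a fixed estimate of $\Theta$. The Gaussian sampler of \cite{CFJL18} draws
\[
\xk\mid X\sim\mathcal N\big((\mathbf I_p-D\Tt)X,\ 2D-D\Tt D\big),
\]
where $D$ is diagonal. We assume $2D-D\Tt D\succ0$, and let $\kappa>0$ be the smallest eigenvalue of the covariance matrix of $(X,\xk)$. Let $\delta_1\ge\dots\ge\delta_p$ be the column errors $\|\Tt_j-\Theta_j\|_2$ in decreasing order.

\begin{proposition}\label{prop:gauss}
If $p\ge K+1$, then for every $n$ and every $1\le m\le K$,
\[
\wfdr_n\ge\max\left\{\frac{3K+1}{2K(K+1)}\Big(1-e^{-n\kappa^2\delta_1^2/16}\Big),\ \ \frac mK\Big(1-2^me^{-n\kappa^2\delta_m^2/16}\Big)\right\}.
\]
\end{proposition}

For comparison, fix $q\le1/4$, let $p\to\infty$ with $\log p=o(n)$, and suppose that $\kappa$ and the eigenvalues of $\Theta$ stay bounded away from zero and infinity. By \cite[Theorem 1 and Lemma 5]{BCS20}, the FDR is at most $q+o(1)$ if $\delta_1\sqrt{n\log p}\to0$. Proposition~\ref{prop:gauss} shows that worst-case control fails if $\delta_1\sqrt n\to\infty$, and that $\wfdr_n\to1$ if $\delta_K\sqrt n\to\infty$. Their accuracy requirement is thus within a factor $\sqrt{\log p}$ of necessary for \emph{every} such sequence of pairs $(\Theta,\Tt)$.

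\section{Discussion}

The knockoff+ filter tolerates exactly one departure from exchangeability, in the sense of Theorem~\ref{thm:iff}: the data may reveal the parity of the number of swaps. Beyond this, each further bit revealed about the swaps costs about $q$ in the large-sample worst case. This has a bearing on diagnostics. A classifier that recognizes single swaps does not by itself show that the filter can fail, while one that reliably recognizes a double swap does, under the conditions of Theorem~\ref{thm:iff}.

Our lower bounds concern what a uniform guarantee can promise. They use responses with many non-nulls and little noise, and statistics that depend on $P$, so they do not predict the FDR of a particular statistic such as the lasso. We have also treated only the knockoff+ threshold. Finally, when some odd swap is a symmetry and $1/q$ is an integer, Theorem~\ref{thm:value} leaves an interval of length $q$, and we do not know the exact value in that case.

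\appendix

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

For $v\in\R^p$, put $a_j(v)=\one\{j\in\Sh(v)\}/(|\Sh(v)|\vee1)$. The next lemma is a deterministic form of the leave-one-out argument of \cite[Lemma 6 and the proof of Theorem 2]{BCS20}.

\begin{lemma}\label{lem:loo}
For every $v\in\R^p$, we have $\sum_ja_j(v^j)\le q$.
\end{lemma}

\begin{proof}
Let $B=\{j:j\in\Sh(v^j)\}$, which we may assume is nonempty, and let $t=\min_{j\in B}T(v^j)$. Put $n_-=\#\{i:v_i\le-t\}$ and $n_+=\#\{i:v_i\ge t\}$. Each $j\in B$ has $v_j\le-T(v^j)\le-t$. Hence $|B|\le n_-$, and $v^j$ has exactly $n_--1$ entries at most $-t$ and $n_++1$ entries at least $t$.

These counts are the same for all $j\in B$. Since $t$ is feasible for one of these vectors, we get $n_-\le q(n_++1)$, and $t$ is feasible for all of them. So $T(v^j)=t$ and $|\Sh(v^j)|=n_++1$ for every $j\in B$. The sum equals $|B|/(n_++1)\le q$.
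\end{proof}

Let $\mu_z$ be the law of $\Y$ given $\Z=z$, and put $\phi_j(z)=\int a_j(w(z,y))\,\mu_z(dy)$. For null $j$ we have $\mu_{z^j}=\mu_z$. The flip-sign property and Lemma~\ref{lem:loo} then give $\sum_{j\in\nulls}\phi_j(z^j)\le q$ for every $z$. By \eqref{eq:L}, the expectation in the theorem equals
\begin{align*}
\sum_{j\in\nulls}\int\phi_j(z)f(z)\,\one\{f(z)\le e^\epsilon\bar f(z^j)\}\,d\lambda
&\le e^\epsilon\sum_{j\in\nulls}\int\phi_j(z)\bar f(z^j)\,d\lambda\\
&=e^\epsilon\int\bar f(z)\sum_{j\in\nulls}\phi_j(z^j)\,d\lambda\ \le\ qe^\epsilon .
\end{align*}
Here we used that $\lambda$ is swap-invariant and that $\bar f$ integrates to one. (Taking $f$ in place of $\bar f$ recovers \eqref{eq:bcs}.) The bound on $\wfdr$ follows because $\fdp\le1$. If even swaps preserve $P$, then almost surely every $\kl_{jk}$ vanishes, and hence so does every $\Lh_j$. We may then take $\epsilon=0$. \qed

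\subsection{From guesses to statistics}

A statistic must treat every pair symmetrically. The next lemma removes this restriction for the non-null pairs, by letting the response reveal their order.

For $H\subseteq[p]$, a \emph{guess on $H$} is a measurable map $u:\R^{n\times2p}\to\R^p$ such that $u(z^j)=u(z)^j$ for all $j\in H$, and such that $u_i(z)=0$ whenever pair $i\in[p]$ is tied.

\begin{lemma}\label{lem:guess}
If $u$ is a guess on $H$, then
\[
\wfdr(P)\ge\E\left[\frac{|\Sh(u(\Z))\cap H|}{|\Sh(u(\Z))|\vee1}\right],
\]
even when the responses are restricted to Gaussian linear models.
\end{lemma}

\begin{proof}
Let $S=[p]\setminus H$ and $O(z)=\{z^B:B\subseteq S\}$, and write $x(z)$ for the first $p$ columns of $z$. If $z'\in O(z)$ and $z'\ne z$, then $x(z')-x(z)$ has a nonzero column in $S$. By Fubini's theorem there is a vector $\gamma$, supported on $S$, such that almost surely
\begin{equation}\label{eq:generic}
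x(z')\gamma\ne\X\gamma\qquad\text{for all }z'\in O(\Z)\setminus\{\Z\}.
\end{equation}
Take $Y=X^\top\gamma+\sigma\,\mathcal N(0,1)$, so that $H\subseteq\nulls$.

Given $(z,y)$, let $z^*$ minimize $\|y-x(z')\gamma\|_2$ over $z'\in O(z)$. If the minimizer is not unique, set $w(z,y)=0$. Otherwise set $w_i(z,y)=u_i(z^*)$ when $z$ and $z^*$ have the same ordered $i$th pair, and $w_i(z,y)=-u_i(z^*)$ when they do not.

We check the flip-sign property one pair at a time. Swapping a pair $j\in S$ leaves $O(z)$ and $z^*$ unchanged. It reverses only the $j$th comparison, unless that pair is tied, in which case $w_j=0$. Swapping a pair $j\in H$ replaces $z^*$ by $(z^*)^j$, because $\gamma_j=0$, and it changes no comparison. Neither swap affects uniqueness. In both cases $w(z^j,y)=w(z,y)^j$.

Finally, \eqref{eq:generic} implies that $z^*=\Z$, and so $W=u(\Z)$, with probability tending to one as $\sigma\to0$.
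\end{proof}

\begin{lemma}\label{lem:ml}
If $|H|=m\le K$, then
\[
\wfdr(P)\ge\frac mK\,\PP\{U\ge K,\ \kl_B>0\text{ for all nonempty }B\subseteq H\}.
\]
\end{lemma}

\begin{proof}
Suppose that $z$ has at least $K$ untied pairs and that a unique $B\subseteq H$ maximizes $f(z^B)$. Uniqueness forces every pair in $H$ to be untied. Set $u_j(z)=-1$ on $B$ and $u_j(z)=1$ on $H\setminus B$. Set $u_i(z)=1$ on the first $K-m$ untied pairs outside $H$, and zero on the rest. For all other $z$, set $u(z)=0$.

Swapping $j\in H$ replaces $B$ by $B\triangle\{j\}$, so $u$ is a guess on $H$. On the stated event, $u(\Z)$ has $K$ entries equal to one, $m$ of them in $H$, and all its other entries vanish. The filter selects these $K$ features. Now apply Lemma~\ref{lem:guess}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:double}}

We construct two guesses $u^{(1)},u^{(2)}$ on $H=\{j,k\}$. Regard $\mathcal U$ as a swap-invariant set of matrices, and let both guesses vanish off this set.

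For $z\in\mathcal U$, the four matrices $z,z^j,z^k,z^{jk}$ are distinct. They form a square with diagonals $\{z,z^{jk}\}$ and $\{z^j,z^k\}$. From each diagonal keep the matrix with the larger value of $f$, breaking ties lexicographically. Call the two survivors $z_1,z_2$, in lexicographic order. They depend only on the square. Since they lie on different diagonals, they agree in exactly one of the pairs $j,k$.

For $\ell\in\{1,2\}$ and $i\in H$, let $u^{(\ell)}_i(z)$ be positive if $z$ agrees with $z_\ell$ in pair $i$, and negative otherwise. Give it magnitude $2$ if $z_1$ and $z_2$ agree in pair $i$, and magnitude $1$ otherwise. Outside $H$, assign the value $2$ to the first $K-1$ untied pairs, and zero to the rest. Both maps are guesses on $H$.

If $\Z\in\mathcal U$ and $\kl_{jk}>0$, then $\Z$ is a survivor, say $z_\ell$. The guess $u^{(\ell)}(\Z)$ takes the values $2$ and $1$ on $H$, so the filter selects $K+1$ features, two of them in $H$. The other guess takes the values $2$ and $-1$ on $H$, so the filter selects $K$ features, one of them in $H$. The average of the two proportions is
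\[
\frac12\Big(\frac2{K+1}+\frac1K\Big)=\frac{3K+1}{2K(K+1)} .
\]
Applying Lemma~\ref{lem:guess} to both guesses and averaging proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The argument adapts random coding with a threshold decoder \cite{Sh57}. Define
\[
\mathcal D_j=\{z:f(z)>0,\ f(z)\ge e^\epsilon\bar f(z^j)\},
\]
so that $\{\Lh_j\ge\epsilon\}=\{\Z\in\mathcal D_j\}$ up to a null set. For every $z$,
\begin{equation}\label{eq:markov}
\sum_j\pi_j\,\one\{z^j\in\mathcal D_j\}\le e^{-\epsilon}.
\end{equation}
Indeed, $z^j\in\mathcal D_j$ requires $f(z^j)>0$ and $f(z^j)\ge e^\epsilon\bar f(z)$, and $\bar f(z)$ is the $\pi$-average of the numbers $f(z^j)$. So \eqref{eq:markov} is Markov's inequality if $\bar f(z)>0$, and its left side vanishes otherwise.

Draw $J_1,\dots,J_m$ i.i.d.\ from $\pi$, independently of $\Z$, and let $H=\{J_1,\dots,J_m\}$. For $I\subseteq[m]$, let $\Z_I$ be the result of swapping the pairs $J_i$, $i\in I$, one after another. Consider the event
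\[
\mathcal B=\{\Z_I\in\mathcal D_{J_i}\text{ for some }I\subseteq[m]\text{ and some }i\in I\}.
\]
We have $\Z_I=(\Z_{I\setminus\{i\}})^{J_i}$, and $J_i$ is independent of $\Z_{I\setminus\{i\}}$. By \eqref{eq:markov} and a union bound over $(I,i)$,
\[
\PP(\mathcal B)\le m2^{m-1}e^{-\epsilon}.
\]

For each value of $H$ and each $j\in H$, define
\[
u_j(z)=\operatorname{sign}\Big(\sum_{B\subseteq H}(-1)^{\one\{j\in B\}}\,\one\{z^B\in\mathcal D_j\}\Big),
\]
with $\operatorname{sign}(0)=0$. Swapping pair $j$ negates this sum, and swapping another pair in $H$ only permutes its terms. The number $M(z)\le m$ of nonzero entries on $H$ is therefore invariant under swaps in $H$. Outside $H$, assign the value $1$ to the first $K-M(z)$ untied pairs (or to all untied pairs, if there are fewer), and zero to the rest. This is a guess on $H$.

Suppose that $\mathcal B$ does not occur and that $U\ge2K$. Every $B\subseteq H$ can be listed without repetition as $(J_i)_{i\in I}$, so at $z=\Z$ all terms with $j\in B$ vanish. Hence $u(\Z)$ has no negative entry, and $u_{J_i}(\Z)=1$ whenever $\Z\in\mathcal D_{J_i}$. Such a $J_i$ occurs only once in the sample: if $J_{i'}=J_i$ with $i'\ne i$, then $\Z_{\{i,i'\}}=\Z\in\mathcal D_{J_i}$, and $\mathcal B$ would occur. Thus
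\[
M(\Z)\ge\sum_{i=1}^m\one\{\Z\in\mathcal D_{J_i}\}.
\]
The filter selects exactly $K$ features, of which $M(\Z)$ lie in $H$. Averaged over $H$, the lower bound of Lemma~\ref{lem:guess} is therefore at least
\[
\frac1K\sum_{i=1}^m\PP\{\Z\in\mathcal D_{J_i},\ U\ge2K,\ \mathcal B^c\}\ge\frac mK\big(c-\PP(\mathcal B)\big).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

Sufficiency is contained in Theorem~\ref{thm:upper}. For the converse, let $\rho_A$ be the Hellinger affinity between $R$ and $R^A$, so that $\rho_A<1$ when $R^A\ne R$. Affinities multiply over independent rows, and Markov's inequality gives
\begin{equation}\label{eq:aff}
\PP\{\kl_A\le t\}\le e^{t/2}\,\E\big[e^{-\kl_A/2}\big]=e^{t/2}\rho_A^n .
\end{equation}
Also, nontriviality gives $\PP\{U=p\}\to1$.

Double swaps generate all even swaps. So if some even swap changes $R$, then $R^{\{j,k\}}\ne R$ for some $j\ne k$. The probability in Theorem~\ref{thm:double} then tends to one, which proves the bound on the limit inferior.

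It remains to compare this bound with $q$. If $K=4$, then $q=1/4<13/40$. If $K\ge5$, then $(3K+1)(K-1)-2K(K+1)=K^2-4K-1>0$, so the bound exceeds $1/(K-1)>q$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}

For the upper bound we need to control the upper tail of the false discovery proportion. Exponential tail bounds for exact knockoffs appear in \cite{KR20}. The version below uses the permutation symmetry that underlies the martingale proof in \cite{BC15}.

\begin{lemma}\label{lem:run}
Fix $v\in\R^p$ and $H\subseteq[p]$, and let $A$ be a uniformly random even subset of $H$. Put $F=|\Sh(v^A)\cap H|/(|\Sh(v^A)|\vee1)$. Then, for every integer $b\ge0$,
\[
\E\big[(F/q-b)_+\big]\le2^{-b}.
\]
\end{lemma}

\begin{proof}
List the $m$ indices $j\in H$ with $v_j\ne0$ in decreasing order of $|v_j|$. We may assume $m\ge1$. Their signs in $v^A$ are uniform on $\{\pm1\}^m$ if $m<|H|$, and uniform subject to a fixed product if $m=|H|$. In either case their law is permutation invariant, and any $m-1$ of them are independent and fair.

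Let $N$ be the length of the initial run of positive signs. Then $\PP\{N\ge\ell\}=2^{-\ell}$ for $\ell\le m-1$, and $\PP\{N\ge m\}\le2^{-(m-1)}$. Summing the geometric series gives
\begin{equation}\label{eq:run}
\E[(N-b)_+]=\sum_{\ell=b+1}^m\PP\{N\ge\ell\}\le2^{-b}.
\end{equation}

Let $T=T(v^A)$, and let $V_+$ and $V_-$ count the $j\in H$ with $v^A_j\ge T$ and $v^A_j\le-T$, respectively. For finite $t$, the event $\{T=t\}$ depends only on the positive and negative counts at thresholds $t'\le t$. These counts do not change when we permute the signs of the listed indices with $|v_j|\ge t$. Given $(T,V_+,V_-)$, the first $V_++V_-$ signs are therefore arranged uniformly at random. The negative signs cut the positive ones into $V_-+1$ possibly empty runs of equal expected length, so
\[
\E[N\mid T,V_+,V_-]\ge\frac{V_+}{1+V_-}\ge\frac Fq .
\]
The last step uses $1+V_-\le q|\Sh(v^A)|$ if $T<\infty$, and $F=0$ otherwise. Jensen's inequality and \eqref{eq:run} finish the proof.
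\end{proof}

\paragraph{Upper bounds.} Let $2^b$ be the index of the even members of $G$ in the group of all even sets. If $G$ contains no odd set, then $b=r-1$. Otherwise exactly half of $G$ is even, and $b=r$. In both cases it suffices to prove $\wfdr_n(R)\le(b+1)q$.

Let $P_0$ be the average of $P^A$ over all even $A\subseteq[p]$. Then $P_0$ is invariant under even swaps. A fraction $2^{-b}$ of the terms in the average equal $P$, so $P\le2^bP_0$.

Fix a response and a statistic, and let $\E_0$ denote expectation when $\Z\sim P_0$ and $\Y\mid\Z\sim\mu_{\Z}$. Under this law, $(\Z^A,\Y)$ is distributed as $(\Z,\Y)$ for every even $A\subseteq\nulls$, and so $W^A$ is distributed as $W$. Lemma~\ref{lem:run}, with $v=W$ and $H=\nulls$, gives $\E_0[(\fdp/q-b)_+]\le2^{-b}$. Therefore
\[
\E[\fdp/q]\le b+\E[(\fdp/q-b)_+]\le b+2^b\,\E_0[(\fdp/q-b)_+]\le b+1 .
\]

\paragraph{Lower bound.} Identify subsets of $[p]$ with vectors in $\mathbb F_2^p$. The singletons span the quotient $\mathbb F_2^p/G$, which has dimension $r$. So there is a set $H$ of size $\min\{r,K\}$ with no nonempty subset in $G$. By \eqref{eq:aff} and nontriviality, the probability in Lemma~\ref{lem:ml} tends to one. This gives the lower bound, and the final claim follows on putting $K=1/q$. \qed

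\section{Additional proofs}\label{app:more}

We first identify the symmetries of foldover knockoffs. A swap $A$ fixes a row with $\xi=1$. It sends a row $(X,-X)$ to $(X',-X')$, where $X'$ is $X$ with the signs in $A$ reversed. Hence $R^A=R$ exactly when this sign change preserves $C$, that is,
\begin{equation}\label{eq:G}
G=\Big\{A:\sum_{j\in A}h_j=0\Big\}.
\end{equation}
In particular, the number $r$ in the design is the number $r$ in Theorem~\ref{thm:value}.

\subsection{Proof of Proposition~\ref{prop:half}}

(a) By \eqref{eq:G}, $G$ consists of the even sets, so Theorem~\ref{thm:upper} applies. A point in $C$ has probability $(2-\eta)2^{-p}$, and any other point has probability $\eta2^{-p}$. Thus
\[
\kl_j=\log\frac{2-\eta}{\eta}\cdot\sum_{i=1}^n\one\{\xi_i=-1\}\prod_{k}\X_{ik}.
\]
The summands are i.i.d.\ with mean $(1-\eta)/2$, which gives the limit.

(b) Let $\mathcal E$ be the set of $z$ for which pair $j$ is untied and every row of $x(z)$ lies in $C$. Changing a single coordinate of a point in $C$ takes it out of $C$. Hence $\Z^j\in\mathcal E$ implies that some row of $\X$ lies outside $C$, an event of probability at most $n\eta/2$. It follows that
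\[
\PP\{\Z\in\mathcal E,\ \kl_j\le\epsilon\}\le e^\epsilon\int_{\mathcal E}f(z^j)\,d\lambda=e^\epsilon\,\PP\{\Z^j\in\mathcal E\}\le e^\epsilon n\eta/2 .
\]
If $j$ is selected, then pair $j$ is untied, so either $\Z\in\mathcal E$ or some row of $\X$ lies outside $C$. Adding the two bounds proves the claim.

(c) As $p\ge3$, the features are pairwise independent fair signs. Thus $\E[X_jY]=\one\{j\le s\}$ and $\E[\xk_jY]=0$, and both products have second moment $s+1$. By Chebyshev's inequality, $W_j/n\to\one\{j\le s\}$ in probability, uniformly in $\eta$. With probability tending to one, the threshold $t=\min_{j\le s}W_j$ has $s\ge K$ entries at least $t$ and none at most $-t$. It is then feasible, and all $s$ non-nulls are selected. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let the $h_j$ take $2^b$ distinct values, each equally often. By \eqref{eq:G}, $\kl_{jk}=0$ when $h_j=h_k$. By \eqref{eq:aff}, $\kl_{jk}\to\infty$ in probability otherwise. So \eqref{eq:L} gives $\Lh_j\le b\log2$ and $\Lh_j\to b\log2$.

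For the first law, take the values to be the standard basis of $\mathbb F_2^{r}$ with $r=2^b$. For the second, take them to be $(1,v)$ for $v\in\mathbb F_2^b$, so that $r=b+1$. In both cases \eqref{eq:G} contains only even sets, and Theorem~\ref{thm:value} gives the two limits. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Put $\Delta=\Theta-\Tt$. If $X$ had precision matrix $\Tt$, then the covariance matrix of $(X,\xk)$ would have diagonal blocks $\Tt^{-1}$ and off-diagonal blocks $\Tt^{-1}-D$. Its inverse $\Omega_0$ is therefore swap-invariant. The true precision matrix of $(X,\xk)$ is $\Omega=\Omega_0+\operatorname{diag}(\Delta,0)$.

Let $\Pi$ be the permutation matrix of a swap $A$, and let $\Omega'=\Pi\Omega\Pi$. For $j\in A$ we have $\Pi e_j=e_{p+j}$, and so $(\Omega-\Omega')e_j=(\Delta_j,0)$. Also $\|\Omega+\Omega'\|_{\mathrm{op}}\le2/\kappa$. The eigenvalues $t_i\in(-1,1)$ of $(\Omega+\Omega')^{-1/2}(\Omega-\Omega')(\Omega+\Omega')^{-1/2}$ thus satisfy $\max_i|t_i|\ge\kappa\|\Delta_j\|_2/2$. The affinity of the two Gaussian laws is
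\[
\rho_A=\frac{(\det\Omega\,\det\Omega')^{1/4}}{\det\big((\Omega+\Omega')/2\big)^{1/2}}=\prod_i(1-t_i^2)^{1/4}\le\exp\big(-\kappa^2\|\Delta_j\|_2^2/16\big).
\]
By \eqref{eq:aff}, $\PP\{\kl_A\le0\}\le\exp(-n\kappa^2\|\Delta_j\|_2^2/16)$ for every $j\in A$.

Almost surely no pair is tied. The first bound now follows from Theorem~\ref{thm:double}, with $j$ the column of largest error and any $k\ne j$. The second follows from Lemma~\ref{lem:ml} and a union bound, with $H$ the $m$ columns of largest error. \qed

\end{document}
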